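# A DIRECT PROOF OF UNIQUENESS FOR WEIGHTED SPARSE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For nonnegative weights, Babaie-Zadeh, Mehrdad and Giannakis showed that a solution of an underdetermined system $\mathbf{As}=\mathbf{x}$ is the unique minimizer of the weighted $\ell^0$-norm whenever this norm is below half the sum of the $\mathrm{spark}(\mathbf{A})$ smallest weights. This paper proves their theorem, with unchanged hypotheses, by one count and one chain of inequalities. The atoms used by two different solutions are counted together, so that no lemma on the weighted norm and no argument by contradiction is needed. The count is classical, and the gain over the already short original proof is modest. The same count gives a support-dependent sufficient condition, of a form known in coding theory. For matrices of maximal spark, this condition is also necessary for recovering every vector with the given support.

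***Index Terms***— Weighted sparse decomposition, uniqueness, spark, weighted Hamming metric.

## 1. INTRODUCTION

An overcomplete dictionary represents a signal in many ways, and a sparse decomposition selects a cheapest one. Let $\mathbf{A}=[\mathbf{a}_1,\dots,\mathbf{a}_m]$ be a real $n\times m$ matrix with $m>n$, whose columns are called atoms, and let $w_i\ge 0$ be the price of using $\mathbf{a}_i$. For an index set $T$, write $w(T)\triangleq\sum_{i\in T}w_i$. The support $\mathrm{supp}(\mathbf{s})$ is the set of indices of the non-zero entries of $\mathbf{s}$. The problem studied in [1] is

$$(P_{0,\mathbf{w}}):\quad \min_{\mathbf{s}}\ \|\mathbf{s}\|_{0,\mathbf{w}}\triangleq w\big(\mathrm{supp}(\mathbf{s})\big)\quad\text{s.t. }\mathbf{As}=\mathbf{x}. \tag{1}$$

The main theoretical result of [1], its Theorem 2, is a condition under which (1) has a unique solution. It involves two quantities:

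- $\mathrm{spark}(\mathbf{A})$, the size of a smallest linearly dependent set of columns [2], which is at most $n+1$;
- $\mathcal{S}_{\mathbf{w}}(k)$, the sum of the $k$ smallest weights, which is the least total price of $k$ or more atoms.

The purpose here is to derive that result directly from these two definitions.

Section 2 reviews the earlier arguments. Section 3 states the theorem and describes the simplification, and Section 4 examines how much the same count can give. The proofs are in the Appendix and rely on no cited result.

## 2. MOTIVATION AND EARLIER WORK

### 2.1. The existing proof

The proof in [1] assumes that two different solutions satisfy the bound, and studies their difference. It uses two auxiliary facts. The first is the triangle inequality for $\|\cdot\|_{0,\mathbf{w}}$, whose verification is left to the reader. The second is that $\|\mathbf{y}\|_{0,\mathbf{w}}<\mathcal{S}_{\mathbf{w}}(k)$ forces $\mathbf{y}$ to have fewer than $k$ non-zero entries. Together they produce a null vector with too small a support. A last step, implicit in [1], passes from "at most one solution satisfies the bound" to "that solution is the unique minimizer."

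### 2.2. Related arguments

The unweighted theorem is due to Donoho and Elad [2] and Gribonval and Nielsen [3], after a special case by Gorodnitsky and Rao [4]. The observation that two representations of one signal must together use a dependent set of atoms belongs to this line of work, and is now textbook material [5, Section 2.2]. Vaswani and Lu [6, Proposition 1] use a rank argument of this type for weights in $\{0,1\}$. The proof below rests on the same observation.

In coding theory, $\|\cdot\|_{0,\mathbf{w}}$ is the weighted Hamming weight. Bitzer, Ravagnani and Weger [7, 8] study it over finite fields with positive integer weights. In that setting the theorem corresponds to unique decoding below half the minimum distance, which is the standard consequence of the triangle inequality. They also determine the exact decoding radius by splitting a codeword into two parts, a device used below for Theorem 2(b).

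## 3. UNIQUENESS

The following is [1, Theorem 2] at full strength; in particular, zero weights are allowed (the proof is in the Appendix).

**Theorem 1.** *Let $w_i\ge0$ for all $i$, and let $\mathbf{s}_0$ satisfy $\mathbf{As}_0=\mathbf{x}$ and*

$$\|\mathbf{s}_0\|_{0,\mathbf{w}}<\tfrac12\,\mathcal{S}_{\mathbf{w}}\big(\mathrm{spark}(\mathbf{A})\big). \tag{2}$$

*Then every other solution of $\mathbf{As}=\mathbf{x}$ has a strictly larger weighted $\ell^0$-norm. That is, $\mathbf{s}_0$ is the unique solution of $P_{0,\mathbf{w}}$.*

In words, the atoms used by $\mathbf{s}_0$ and a competitor cost at least $\mathcal{S}_{\mathbf{w}}(\mathrm{spark}(\mathbf{A}))$ in total. Since $\mathbf{s}_0$ pays less than half of this amount, the competitor pays more than half.

Compared with Section 2.1, the argument drops the following steps.

- Splitting one finite sum takes the place of the triangle inequality for the weighted norm of a difference.
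- The definition of $\mathcal{S}_{\mathbf{w}}$ is applied as it stands, so no implication from weights back to cardinalities is needed.
- The competitor is arbitrary, which removes both the contradiction and the final passage to minimality.

This is a streamlining and not a new principle. For unit weights, it reduces to the classical argument for the bound $\frac12\mathrm{spark}(\mathbf{A})$.

As observed in [1], the inequality in (2) must be strict. For a small example, take $\mathbf{A}=[1\ \ 1]$, $\mathbf{x}=1$ and $\mathbf{w}=(1,1)^T$. Both $(1,0)^T$ and $(0,1)^T$ are minimizers, with cost $1=\frac12\mathcal{S}_{\mathbf{w}}(2)$.

## 4. A SUPPORT-DEPENDENT CONDITION

The count behind Theorem 1 also tells how many *new* atoms a competitor must use. For an index set $I$, let $\mathcal{R}_{\mathbf{w}}(I)$ be the sum of the $\mathrm{spark}(\mathbf{A})-|I|$ smallest weights outside $I$, with $\mathcal{R}_{\mathbf{w}}(I)\triangleq0$ if $|I|\ge\mathrm{spark}(\mathbf{A})$. Call $I$ *recoverable* if every $\mathbf{s}_0$ with support $I$ is the unique solution of $P_{0,\mathbf{w}}$ for $\mathbf{x}=\mathbf{As}_0$.

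**Theorem 2.** *Let $w_i\ge0$ for all $i$, and consider the condition*

$$w(I)<\mathcal{R}_{\mathbf{w}}(I). \tag{3}$$

*(a) If (3) holds, then $I$ is recoverable.*

*(b) If $\mathrm{spark}(\mathbf{A})=n+1$ and $I$ is recoverable, then (3) holds.*

*(c) If $\mathbf{s}_0$ satisfies (2), then its support satisfies (3).*

No novelty is claimed for condition (3). It has the form of the criterion of Taipale and Pursley [9] for generalized minimum distance decoding, as quoted in [8, Eq. (2)]. It is included because part (b) shows that, for matrices of maximal spark, the count loses nothing.

Condition (3) can hold when (2) fails. The $4\times6$ Vandermonde matrix with columns $\mathbf{a}_j=(1,j,j^2,j^3)^T$ has spark $5$. With $\mathbf{w}=(1,1,1,1,1,3)^T$, the vector $\mathbf{s}_0=(0,0,0,0,0,1)^T$ costs $3$, which exceeds $\frac12\mathcal{S}_{\mathbf{w}}(5)=2.5$. Nevertheless $\mathcal{R}_{\mathbf{w}}(\{6\})=4$, so $\mathbf{s}_0$ is the unique minimizer for $\mathbf{x}=\mathbf{a}_6$.

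## 5. CONCLUSIONS

The uniqueness theorem for $P_{0,\mathbf{w}}$ with nonnegative weights was obtained by pricing the union of two supports, without auxiliary lemmas. For matrices of spark $n+1$, the same count was shown to characterize the recoverable supports. For smaller spark, only sufficiency was established.

## 6. APPENDIX

**Proof of Theorem 1.** Let $\mathbf{s}\ne\mathbf{s}_0$ be any other solution, and put $U\triangleq\mathrm{supp}(\mathbf{s})\cup\mathrm{supp}(\mathbf{s}_0)$. The atoms indexed by $U$ represent $\mathbf{x}$ in two ways, so they are dependent and $|U|\ge\mathrm{spark}(\mathbf{A})$. Each of them is used by $\mathbf{s}$ or by $\mathbf{s}_0$, and hence, by (2),

$$\|\mathbf{s}\|_{0,\mathbf{w}}+\|\mathbf{s}_0\|_{0,\mathbf{w}}\ \ge\ w(U)\ \ge\ \mathcal{S}_{\mathbf{w}}\big(\mathrm{spark}(\mathbf{A})\big)\ >\ 2\|\mathbf{s}_0\|_{0,\mathbf{w}}.\qquad\square$$

**Proof of Theorem 2.** Write $k\triangleq\mathrm{spark}(\mathbf{A})$, and recall that $k\le n+1\le m$.

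(a) Let $\mathbf{s}_0$ have support $I$, and let $\mathbf{s}\neq\mathbf{s}_0$ satisfy $\mathbf{As}=\mathbf{As}_0$. As above, $|\mathrm{supp}(\mathbf{s})\cup I|\ge k$, so $\mathbf{s}$ uses at least $k-|I|$ atoms outside $I$. Thus

$$\|\mathbf{s}\|_{0,\mathbf{w}}\ge\mathcal{R}_{\mathbf{w}}(I)>w(I)=\|\mathbf{s}_0\|_{0,\mathbf{w}}.$$

(b) Let $k=n+1$ and $w(I)\ge\mathcal{R}_{\mathbf{w}}(I)$. It must be shown that $I$ is not recoverable.

If $|I|\ge n+1$, there is a null vector $\mathbf{h}\ne\mathbf{0}$ of $\mathbf{A}$ supported within $I$. For any $\mathbf{s}_0$ with support $I$, the vector $\mathbf{s}_0+\mathbf{h}$ is then a different solution that costs no more.

If $|I|\le n$, let $J$ index the $n+1-|I|\ge1$ smallest weights outside $I$. The $n+1$ atoms indexed by $I\cup J$ are dependent, and any $n$ of them are independent. Hence some null vector $\mathbf{h}$ has support exactly $I\cup J$. Let $\mathbf{s}_0$ equal $\mathbf{h}$ on $I$, and let $\mathbf{s}$ equal $-\mathbf{h}$ on $J$, both being zero elsewhere. Then $\mathbf{s}_0$ has support $I$, $\mathbf{s}\ne\mathbf{s}_0$, $\mathbf{As}=\mathbf{As}_0$, and

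$$\|\mathbf{s}\|_{0,\mathbf{w}}=\mathcal{R}_{\mathbf{w}}(I)\le w(I)=\|\mathbf{s}_0\|_{0,\mathbf{w}}.$$

(c) Let $I=\mathrm{supp}(\mathbf{s}_0)$. The quantity $w(I)+\mathcal{R}_{\mathbf{w}}(I)$ is the total weight of at least $k$ distinct atoms. It is therefore at least $\mathcal{S}_{\mathbf{w}}(k)$, which exceeds $2w(I)$ by (2). $\square$
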